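\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\title{An Axiomatic Derivation of Convex Composite Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise convex loss minimisation among all rules for fitting a linear
predictor, using conditions that mention neither losses nor optimisation.
Suppose that a nonzero rule in dimension at least two depends continuously on
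the data and commutes with linear changes of the features. Suppose also that
whenever two samples give the same predictor, so does their union. We prove
that the rule returns the unique minimiser of the empirical risk of a convex
loss, and that the loss is unique up to scale and additive constants. The
converse also holds. No differentiability is assumed and the label set is
arbitrary. For binary labels the theorem produces a link and, when the link is
invertible, a proper loss obeying the convexity condition of Reid and
Williamson. A penalised version characterises support vector machines with
general convex losses. Finally, we show that a family of links can be tuned
together with the predictor by solving a convex-concave game, although no
jointly convex loss is calibrated for such a family.
\end{abstract}

\section{Introduction}

A \emph{learning rule} takes a labelled sample and returns a predictor. For
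linear predictors the standard recipe is to choose a convex function of the
predicted score for each label, sum it over the sample, and minimise. When the
labels are binary, that function is usually a \emph{proper composite loss}: a
loss for probability estimates combined with a link from probabilities to
scores. \citet{RW10}, building on \citet{Buja05}, determined which such
combinations are convex. They went on to ask which one is best, whether the
choice can be tuned to the data, and whether the fragility of convex methods
under label noise \citep{LS10} should be blamed on the loss or on the
algorithm.

These questions presuppose that convex losses are the right place to look.
The usual justification is that they are easy to minimise \citep{BJM06}. That
leaves open whether there are other rules, just as well behaved, which
minimise something else or nothing at all.

We show that there are none, in the following sense. Require of a rule that
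\begin{itemize}
\setlength{\itemsep}{0pt}
\item if two samples give the same predictor, pooling them gives it too;
\item its predictions do not depend on the coordinates used for the features;
\item its output varies continuously with the data.
\end{itemize}
Three conclusions follow (Theorem~\ref{thm:main}). The rule minimises a sum
over the examples. Each term depends on its example only through the label and
the score. Each term is convex in the score. Thus convexity is forced by
requirements that have nothing to do with computation, and a statement about
all convex losses is also a statement about all rules with these properties.

In \S\ref{sec:rules} we state the axioms and the theorem, and compare it with
earlier characterisations. In \S\ref{sec:level} we prove a topological lemma
about maps with convex level sets, and in \S\ref{sec:proof} we use it to prove
the theorem.

In \S\ref{sec:composite} we derive proper composite losses, margin losses and
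quadratically penalised risk minimisation from the axioms. In
\S\ref{sec:tuning} we turn to surrogate tuning, where the rule returns a link
as well as a predictor. Open questions are collected in
\S\ref{sec:conclusion}. Appendix~\ref{sec:examples} shows that none of the
three axioms can be dropped and that the theorem fails in dimension one.

\section{Learning Rules, Losses and Risks}
\label{sec:rules}

Let $\Ycal$ be any set of labels. An \emph{example} is a pair
$z=(x,y)\in Z:=\RR^d\times\Ycal$, and a \emph{sample} is a finite sum
$P=\sum_i p_i\delta_{z_i}$ with weights $p_i\ge0$. We write
$P[F]:=\sum_i p_iF(z_i)$. A matrix $A$ acts on examples by $A(x,y)=(Ax,y)$, and
hence on samples. We write $P_k\to P$ if these samples can be listed with the
same number of terms and the same labels so that the weights and feature
vectors converge. Zero weights and repeated examples are allowed in such a
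list. A subset of $Z$ is \emph{dense} if, for each label, its feature vectors
are dense in $\RR^d$.

A set of vectors \emph{positively spans} $\RR^d$ if every vector is a
non-negative combination of its members. A set that does not lies in a closed
half-space bounded by a hyperplane through the origin. A set that does has a
finite subset that does, and that subset still does after a small
perturbation. Every finite positively spanning family has a combination with
strictly positive coefficients that equals zero.

A \emph{loss} is a function $\lambda\colon\Ycal\times\RR\to\RR$, with
\emph{partial losses} $\lambda_y:=\lambda(y,\cdot)$. It is \emph{convex} if all
its partial losses are. The \emph{risk} of $\theta\in\RR^d$ is
\[
  \LL(\theta,P):=\sum_i p_i\,\lambda_{y_i}(\inner{\theta}{x_i}).
\]

\subsection{Three Axioms}

Least squares needs features that span $\RR^d$, and logistic regression needs
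classes that cannot be separated. We therefore ask a rule to be defined only
on sufficiently rich samples.

\begin{definition}
A \emph{domain} is a non-empty set $\Dcal$ of samples with the following
property. If $P\in\Dcal$, then $\Dcal$ contains every sample whose support
includes that of $P$, every $AP$ with $A$ invertible, and every sample obtained
from $P$ by a sufficiently small change of its feature vectors. Supports of
samples in $\Dcal$ are called \emph{admissible}. A \emph{learning rule} is a
map $T\colon\Dcal\to\RR^d$.
\end{definition}

One domain consists of the \emph{spanning} samples, whose feature vectors span
$\RR^d$. For $\Ycal=\{-1,1\}$ another consists of the \emph{overlapping}
samples, for which the vectors $y_ix_i$ positively span $\RR^d$ \citep{AA84}.
For any domain, every dense set of examples has an admissible subset.

The axioms concern samples in $\Dcal$.
\begin{description}
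\setlength{\itemsep}{0pt}
\item[(P) Pooling.] If $T(P)=T(Q)=\theta$ and $a,b>0$, then $T(aP+bQ)=\theta$.
\item[(E) Equivariance.] If $A$ is invertible, then $T(AP)=A^{-\top}T(P)$.
\item[(C) Continuity.] If $P_k\to P$, then $T(P_k)\to T(P)$.
\end{description}
Axiom (E) says that $\inner{T(AP)}{Ax}=\inner{T(P)}{x}$ for all $x$. Penalties
are accommodated in \S\ref{sec:penalised} by letting them transform with the
data.

\subsection{The Representation Theorem}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $T\colon\Dcal\to\RR^d$ be a learning rule that is not
identically zero. Then $T$ satisfies (P), (E) and (C) if and only if there is a
convex loss $\lambda$ such that, for every $P\in\Dcal$, $T(P)$ is the unique
minimiser of $\LL(\cdot,P)$.

Furthermore, suppose $\tilde\lambda$ is a loss with locally Lipschitz partial
losses, and $T(P)$ is a local minimiser of its risk for every $P\in\Dcal$. Then
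$\tilde\lambda_y=c\lambda_y+b_y$ for some $c\ge0$ and constants $b_y$.
\end{theorem}

The second part shows that the rule determines its loss. It also shows that no
rule obeying the axioms can always return a local minimiser for a non-convex,
locally Lipschitz loss, however much computation it is allowed.

Axiom (P) is the convex level set condition from the theory of elicitation,
where it is known to be necessary for minimising an expected loss
\citep{Osband85}. For continuous \emph{real-valued} statistics it is also
sufficient, under non-degeneracy assumptions \citep{LPS08,SPWZ14}.
\citet{FF18} study when the loss can then be taken convex, and \citet{Weber06}
combines a related condition with translation equivariance to characterise
shortfall risk measures. \citet{BP24} characterise scalar estimators defined by
estimating equations, and propose the multidimensional case as a problem for
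future work (their Remark~2.7). The scalar theory rests on separating
$\{T<t\}$ from $\{T>t\}$ by a hyperplane, which has no counterpart for vectors.
Indeed \citet{FK15} showed that convex level sets do not suffice for
vector-valued statistics. Theorem~\ref{thm:main} shows that they do suffice for
continuous equivariant ones, and that the loss is then automatically convex.

Pooling is also the consistency axiom by which \citet{Young75} characterised
scoring rules for finitely many alternatives. \citet{GS03} use it to derive
additive representations from complete rankings of the alternatives, whereas we
are given only the chosen one. \citet{Csiszar91} derives separable objectives
for linear inverse problems by varying the constraint set and assuming a
locality axiom. In our setting locality is a conclusion. \citet{DFZ24} start
from loss minimisation and ask which losses are consistent for a given model.

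\section{Maps with Convex Level Sets}
\label{sec:level}

We replace separation by the Borsuk--Ulam theorem, which states that a
continuous map from a $k$-dimensional sphere to $\RR^k$ takes equal values at
some pair of antipodal points. The second step below is the standard extension
of that theorem to convex-valued correspondences. \citet{CMW25} use such an
extension in learning theory for a different purpose.

\begin{lemma}\label{lem:flat}
Let $K\subseteq\RR^n$ be open and convex, and let $f\colon K\to\RR^d$ be
continuous with convex level sets. For all $\theta$ outside a meagre subset of
$\RR^d$, the set $f^{-1}(\theta)$ is either empty or the intersection of $K$
with an affine subspace of codimension exactly $d$.
\end{lemma}

\begin{proof}
We first show that level sets are never too small. For $p\in K$ let $N_p$ be
the set of $h$ such that $f(p+\epsilon h)=f(p-\epsilon h)=f(p)$ for some
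$\epsilon>0$. By convexity it is a linear subspace. If $\dim N_p<n-d$, some
subspace of dimension $d+1$ meets $N_p$ only at $0$. Applying the Borsuk--Ulam
theorem to a small sphere in that subspace gives $h\ne0$ with
$f(p+h)=f(p-h)$. By convexity this common value is $f(p)$, so $h\in N_p$, a
contradiction. Thus $\dim N_p\ge n-d$.

Next we show that if $B\subset K$ is compact and convex with $\dim B\le d-1$,
then the compact set $f(B)$ has empty interior. Otherwise it contains a sphere
$\mathbb S$ of dimension $d-1$. For each $k$, cover $\mathbb S$ by finitely
many balls of radius $1/k$ with centres $\theta_j\in\mathbb S$. Take a
subordinate partition of unity $(\pi_j)$ and points $p_j\in B$ with
$f(p_j)=\theta_j$. The map $\sum_j\pi_jp_j\colon\mathbb S\to B$ takes a common
value $q_k$ at two antipodal points $\theta_k^+$ and $\theta_k^-$. By
Carath\'eodory's theorem, $q_k$ is a convex combination of $d$ points of $B$
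whose images are within $1/k$ of $\theta_k^+$. The same is true for
$\theta_k^-$. Pass to a subsequence along which all these points and
coefficients converge. By continuity and convexity, $\lim q_k$ lies in the
level sets of two distinct antipodal points, which is impossible.

Now suppose a level set has dimension $m>n-d$. Its projection onto some $m$
coordinates has non-empty interior, so it contains a point at which those $m$
coordinates are rational. It therefore meets a compact box $B\subset K$ with
rational vertices and dimension at most $d-1$. There are countably many such
boxes, so this happens only for a meagre set of values $\theta$.

Any other non-empty level set has dimension at most $n-d$. By the first step it
has dimension exactly $n-d$ and is open in its affine hull $H$. It is also
closed in the connected set $K\cap H$, and so equals it.
\end{proof}

\section{From the Axioms to a Convex Loss}
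\label{sec:proof}

In this section $T$ is not identically zero and satisfies the three axioms. By
(E) it takes every nonzero value. We assume that $\Ycal$ is finite until the
last step of the proof.

The loss we are looking for may have kinks, so $T$ need not solve an estimating
equation on all samples. We first find such an equation on a countable set of
examples in general position, and then use symmetry to determine its form.

\subsection{An Estimating Equation on a Dense Set}

Let $Z_0:=(\mathbb Q^d\setminus\{0\})\times\Ycal$.

\begin{lemma}\label{lem:grid}
Suppose $T(Q)=\theta\ne0$ and $S_0\subset Z_0$ is finite. Then there are
samples $P_k\in\Dcal$ with $P_k\to Q$ and $T(P_k)=\theta$, whose supports
contain $S_0$ and lie in $Z_0$.
\end{lemma}

\begin{proof}
Let $B$ be the closed ball of radius $|\theta|/2$ about $\theta$. For
$\tau\in B$ define an invertible matrix $A_\tau$ by
$A_\tau^{-\top}=I+(\tau-\theta)\theta^\top/|\theta|^2$, so that
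$T(A_\tau Q)=\tau$. Distribute each atom of $A_\tau Q$ over the $2^d$ corners
of its cell in the grid $k^{-1}(\mathbb Z+\frac12)^d$, using multilinear
interpolation weights. Then add weight $1/k$ at each point of $S_0$. Call the
result $P_{\tau,k}$. For fixed $k$ these samples are supported in one finite
subset of $Z_0$, and their weights are continuous in $\tau$.

The number of atoms of $P_{\tau,k}$ is bounded independently of $\tau$ and $k$.
So if $k\to\infty$ and $\tau_k\to\tau$, then $P_{\tau_k,k}\to A_\tau Q$ along
a subsequence. By compactness of $B$, the definition of a domain and (C), we
have $P_{\tau,k}\in\Dcal$ for all $\tau\in B$ when $k$ is large, and
$T(P_{\tau,k})\to\tau$ uniformly on $B$.

For large $k$ the continuous map $\tau\mapsto\theta+\tau-T(P_{\tau,k})$
therefore sends $B$ into itself. By Brouwer's theorem it has a fixed point
$\tau_k$, and $T(P_{\tau_k,k})=\theta$. Uniform convergence gives
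$\tau_k\to\theta$, so a subsequence of $P_{\tau_k,k}$ converges to $Q$.
\end{proof}

\begin{lemma}\label{lem:equation}
There are a vector $\theta$, not orthogonal to any nonzero rational vector, and
a map $F\colon Z_0\to\RR^d$ whose values positively span $\RR^d$, such that for
all $P\in\Dcal$ supported in $Z_0$,
\begin{equation}\label{eq:estimating}
  T(P)=\theta\quad\Longleftrightarrow\quad P[F]=0 .
\end{equation}
\end{lemma}

\begin{proof}
For each admissible $S\subset Z_0$, apply Lemma~\ref{lem:flat} to $T$ on the
set $(0,\infty)^S$ of samples with support $S$. There are countably many such
$S$. By Baire's theorem we can choose $\theta$ outside all the exceptional sets
and all the rational hyperplanes.

Call an admissible $S$ \emph{good} if
$C_S:=\{P\in(0,\infty)^S\colon T(P)=\theta\}$ is non-empty. By
Lemma~\ref{lem:grid}, every finite subset of $Z_0$ lies in a good set. For good
$S$, the set $C_S$ is a cone, so $C_S=N_S\cap(0,\infty)^S$ for a linear
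subspace $N_S\subset\RR^S$ of codimension $d$.

Let $S$ be good and let $P\in\Dcal$ have support contained in $S$. We claim
that $T(P)=\theta$ if and only if $P\in N_S$. Take $P'\in C_S$. If
$T(P)=\theta$ then $P+P'\in C_S$ by (P), so $P\in N_S$. If $P\in N_S$ then
$P+\epsilon P'\in C_S$ for all $\epsilon>0$, so $T(P)=\theta$ by (C).

For good sets $S\subseteq S'$, the claim shows that $N_S$ and
$N_{S'}\cap\RR^S$ have the same non-empty intersection with $(0,\infty)^S$.
Hence they are equal. The natural map $\RR^S/N_S\to\RR^{S'}/N_{S'}$ is thus
injective, and so is an isomorphism. It follows that $N:=\bigcup_SN_S$ is a
subspace of codimension $d$ in the space of finitely supported signed measures
on $Z_0$. Identify the quotient with $\RR^d$ and let $F(z)$ be the class of
$\delta_z$. This gives (\ref{eq:estimating}). For good $S$ the vectors $F(z)$,
$z\in S$, span $\RR^d$ and have a strictly positive combination equal to zero,
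so they positively span.
\end{proof}

By (E) we may replace $Z_0$ by a linear image and assume that $\theta=e_1$.
Both lemmas remain valid for the new $Z_0$. Write $x=(v,u)\in\RR\times\RR^{d-1}$,
so that $v$ is the score. The scores occurring in $Z_0$ form a dense set
$E\subset\RR$ with $0\notin E$. Let $\mathcal G$ be the group of maps
\[
  g(v,u)=(v,\,Bu+cv),\qquad B\text{ invertible},\quad c\in\RR^{d-1}.
\]
By (E), $T(gP)=e_1$ if and only if $T(P)=e_1$. Since $0\notin E$,
\[
  Z_1:=\bigcup_{g\in\mathcal G}gZ_0=E\times\RR^{d-1}\times\Ycal .
\]

\subsection{Extending the Equation}

For any example $z\in Z$, let $\Fb(z)$ be the set of all limits of $F(z_k)$
with $z_k\in Z_0$ and $z_k\to z$.

\begin{lemma}\label{lem:closure}
The correspondence $\Fb$ has the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item\label{it:bounded} It is locally bounded, with closed graph and non-empty
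values.
\item\label{it:suff} Let $P=\sum_ip_i\delta_{z_i}\in\Dcal$, with repeated
examples allowed. If $\xi_i\in\Fb(z_i)$ and $\sum_ip_i\xi_i=0$, then
$T(P)=e_1$.
\item\label{it:unique} Let $Z'$ be dense and $F'\colon Z'\to\RR^d$. Suppose
$P[F']=0$ for all $P\in\Dcal$ supported in $Z'$ with $T(P)=e_1$. Then there is
a matrix $M$ with $F'(z)=M\xi$ for all $z\in Z'$ and $\xi\in\Fb(z)$.
\item\label{it:invariant} On $Z_1$ it is a continuous single-valued function.
For each $g\in\mathcal G$ there is a matrix $M_g$ with $\Fb(gz)=M_g\Fb(z)$ for
all $z\in Z_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a good set $S$ and a linear map $\xi\mapsto h_\xi\in\RR^S$ with
$h_\xi[F]=\xi$. Choose $P_0\in C_S$, scaled so that $P_0-h_\xi$ has strictly
positive weights whenever $|\xi|\le1$.

(\ref{it:bounded}) Suppose $z_k\in Z_0$, $z_k\to z$ and $|F(z_k)|\to\infty$. We
may assume that $\xi_k:=F(z_k)/|F(z_k)|$ converges to a unit vector $\xi$. By
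(\ref{eq:estimating}), $T$ takes the value $e_1$ at
$P_0-h_{\xi_k}+|F(z_k)|^{-1}\delta_{z_k}$. By (C) it does so at $P_0-h_\xi$.
This contradicts (\ref{eq:estimating}), since $(P_0-h_\xi)[F]=-\xi$. So $F$ is
bounded near every point of $Z$. The graph of $\Fb$ is the closure of the graph
of $F$, and the assertion follows.

(\ref{it:suff}) Choose $z_i^k\in Z_0$ with $z_i^k\to z_i$ and
$F(z_i^k)\to\xi_i$. Then $\zeta_k:=\sum_ip_iF(z_i^k)\to0$. The samples
\[
  P_k:=\sum_ip_i\delta_{z_i^k}+|\zeta_k|P_0-h_{\zeta_k}
\]
lie in $\Dcal$ for large $k$, satisfy $P_k[F]=0$, and converge to $P$. Apply
(\ref{eq:estimating}) and (C).

(\ref{it:unique}) Assume for the moment that the elements of the sets $\Fb(z)$,
$z\in Z'$, positively span $\RR^d$. Consider a linear relation
$\sum_ia_i\xi_i=0$ with $z_i\in Z'$ and $\xi_i\in\Fb(z_i)$. By adding terms
with $a_i=0$, we may assume that the $z_i$ form an admissible set and the
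$\xi_i$ positively span. Choose $p_i>0$ with $\sum_ip_i\xi_i=0$.
Part~\ref{it:suff} applies to the weights $p_i$, and to $p_i+\epsilon a_i$ for
small $\epsilon>0$. The hypothesis on $F'$ then gives $\sum_ia_iF'(z_i)=0$. So
$\xi\mapsto F'(z)$ respects all linear relations, and extends to a linear
map~$M$.

The extra assumption holds for $Z'=Z_0$, because $F(z)\in\Fb(z)$ there. Taking
$F'=F$ gives a matrix $M$ that is onto, hence invertible, so $\Fb$ is
single-valued on $Z_0$. By part~\ref{it:bounded}, if $\Fb(z)$ is a single point
then all elements of $\Fb(z')$ tend to it as $z'\to z$. Positive spanning is
stable under perturbation, so the extra assumption holds for every dense $Z'$.

(\ref{it:invariant}) Apply part~\ref{it:unique} to $Z'=gZ_0$ and
$F'=F\circ g^{-1}$. The resulting matrix is again onto; call its inverse $M_g$.
Then $\Fb(gz)=\{M_gF(z)\}$ for $z\in Z_0$. So $\Fb$ is single-valued, and
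therefore continuous, on $Z_1$. The identity extends from $Z_0$ to $Z_1$ by
continuity.
\end{proof}

\subsection{Symmetry Forces Convexity}

The next lemma is where $d\ge2$ is needed. Its first step is an elementary case
of the theory of finite-dimensional translation invariant spaces \citep{AK64}.

\begin{lemma}\label{lem:form}
After multiplying $F$ by an invertible matrix,
\begin{equation}\label{eq:form}
  \Fb(x,y)=\varphi_y(v)\,x\qquad\text{for all }(x,y)\in Z_1,
\end{equation}
where each $\varphi_y\colon E\to\RR$ is non-decreasing.
\end{lemma}

\begin{proof}
Let $V$ be the span of the coordinate functions of $\Fb$ on $Z_1$. It has
dimension $d$ and is invariant under $\mathcal G$. By positive spanning, each of
its nonzero members takes both signs. We will use the fact that a
finite-dimensional space of functions is closed under pointwise limits.

\emph{Members of $V$ are affine in $u$.} Fix $v\in E$ and $y$, and let $U$ be
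the space of functions $u\mapsto f(v,u,y)$ with $f\in V$. It has dimension at
most $d$ and consists of continuous functions. Since $v\ne0$, it is invariant
under every invertible affine map of $\RR^{d-1}$. Suppose it contains a
non-constant function. Mollifications are pointwise limits of combinations of
translates, so $U$ contains a smooth non-constant function $h$. After a
translation, $\nabla h(0)\ne0$. Then $U$ contains
\[
  \lim_{t\to0}\frac{h(tu)-h(-tu)}{2t}=\inner{\nabla h(0)}{u}.
\]
By invariance it contains all affine functions on $\RR^{d-1}$. These already
have dimension $d$, so $U$ contains nothing else. In either case, every $f\in V$
has the form
\[
  f(v,u,y)=f_0(v,y)+\sum_jf_j(v,y)u_j .
\]

\emph{An inequality from exchanging two features.} Let $\sigma$ exchange the
first two coordinates of $x$. It preserves the dense set
$Z_2:=E\times E\times\RR^{d-2}\times\Ycal\subseteq Z_1$. Suppose the vectors
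$\Fb(z)+\Fb(\sigma z)$, $z\in Z_2$, positively span $\RR^d$. Then there is a
$Q\in\Dcal$ supported in $Z_2$ such that $P:=Q+\sigma Q$ satisfies $P[\Fb]=0$.
Lemma~\ref{lem:closure}(\ref{it:suff}) gives $T(P)=e_1$. But $\sigma P=P$, so
(E) gives $T(P)=\sigma e_1=e_2$, a contradiction. These vectors therefore lie
in a closed half-space. That is, there is a nonzero $f\in V$ with
\begin{equation}\label{eq:swap}
  f(z)+f(\sigma z)\ge0\qquad\text{for all }z\in Z_2 .
\end{equation}

\emph{The form of $V$.} If this $f$ depended only on $(v,y)$, then taking
$x_1=x_2$ in (\ref{eq:swap}) would give $f\ge0$ on $Z_1$, which is impossible.
So $\varphi_y(v):=f_j(v,y)$ is not identically zero for some $j\ge1$. By taking
limits, $V$ is also invariant under $u\mapsto Bu+cv$ for singular $B$. For
$a\in\RR^d$, evaluate $f$ with $u_j$ replaced by $\inner{a}{x}$ and the other
coordinates of $u$ replaced by $0$, and subtract $f(v,0,y)$. This shows that
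$\varphi_y(v)\inner{a}{x}\in V$. As $a$ varies these functions form a space of
dimension $d$, so they make up all of $V$. This proves (\ref{eq:form}).

\emph{Monotonicity.} We can now write $f=\varphi_y(v)\inner{a}{x}$ with
$a\ne0$. Taking $x_1=x_2=v$ in (\ref{eq:swap}) gives
\[
  \varphi_y(v)\Big((a_1+a_2)v+\sum_{j\ge3}a_jx_j\Big)\ge0 .
\]
The $x_j$ with $j\ge3$ are arbitrary, so $a_j=0$ for $j\ge3$. The function
$v\varphi_y(v)$ is a nonzero member of $V$ and takes both signs, so
$a_1+a_2=0$. Thus $a_1\ne0$, and (\ref{eq:swap}) becomes
\[
  a_1\big(\varphi_y(x_1)-\varphi_y(x_2)\big)(x_1-x_2)\ge0
  \qquad\text{for all }x_1,x_2\in E,\ y\in\Ycal .
\]
If $a_1<0$, change the signs of $F$ and $\varphi$.
\end{proof}

\subsection{Proof of the Representation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $T(P)$ is always the unique minimiser for a convex loss.
Then (P) and (E) are immediate. If $P_k\to P$, the risks converge locally
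uniformly. So for any $\epsilon>0$ and all large $k$, $\LL(\cdot,P_k)$ is larger
on the sphere of radius $\epsilon$ about $T(P)$ than at its centre. By
convexity $T(P_k)$ lies inside that sphere, which proves (C).

Conversely, assume the axioms, with $\Ycal$ finite. Extend each $\varphi_y$ to
a non-decreasing function on $\RR$ and put
$\lambda_y(v):=\int_0^v\varphi_y(t)\,dt$. This loss is convex. We claim that
for $P\in\Dcal$ and $\theta\ne0$,
\begin{equation}\label{eq:nonzero}
  T(P)=\theta\quad\Longleftrightarrow\quad
  \theta\text{ minimises }\LL(\cdot,P).
\end{equation}
Both sides are equivariant, so we may take $\theta=e_1$.

If $T(P)=e_1$, take the samples $P_k\to P$ of Lemma~\ref{lem:grid}. By
(\ref{eq:estimating}) and (\ref{eq:form}), $P_k[\varphi_y(v)x]=0$. Thus zero is
a subgradient of $\LL(\cdot,P_k)$ at $e_1$. So $e_1$ minimises each
$\LL(\cdot,P_k)$, and hence their limit $\LL(\cdot,P)$.

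If $e_1$ minimises $\LL(\cdot,P)$, there are
$s_i\in[\lambda_{y_i}'(v_i-),\lambda_{y_i}'(v_i+)]$ with $\sum_ip_is_ix_i=0$.
Both vectors $\lambda_{y_i}'(v_i\pm)x_i$ belong to $\Fb(z_i)$, as one sees by
approaching $z_i$ through points of $Z_0$ with larger or smaller score. Split
each atom into two copies, in the proportions that express $s_i$ as a convex
combination of the one-sided derivatives.
Lemma~\ref{lem:closure}(\ref{it:suff}) gives $T(P)=e_1$. This proves
(\ref{eq:nonzero}).

The set of minimisers is convex, and by (\ref{eq:nonzero}) has at most one
nonzero element. So it has at most one element. It remains to show that $0$ is
a minimiser when $T(P)=0$. If not, choose $\theta$ with
$\LL(\theta,P)<\LL(0,P)$ and $Q$ with $T(Q)=\theta$, and let
$P_t:=(1-t)Q+tP$. Then $\LL(\theta,P_t)<\LL(0,P_t)$ for all $t\in(0,1]$. Let
$t^*>0$ be the first $t$ with $T(P_t)=0$. For $t<t^*$, $T(P_t)$ minimises
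$\LL(\cdot,P_t)$. Letting $t\uparrow t^*$ shows that $0$ minimises
$\LL(\cdot,P_{t^*})$, a contradiction.

Now let $\tilde\lambda$ be as in the second part of the theorem. Let $E'$ be
the set of $v\ne0$ at which all the $\lambda_y$ and $\tilde\lambda_y$ are
differentiable. It has full measure. The first order condition for a local
minimum shows that $F'(x,y):=\tilde\lambda_y'(v)x$ satisfies the hypothesis of
Lemma~\ref{lem:closure}(\ref{it:unique}) on $E'\times\RR^{d-1}\times\Ycal$.
Hence on that set
\[
  \tilde\lambda_y'(v)\,x=\lambda_y'(v)\,Mx .
\]
Since minimisers are unique, $\lambda_y'(v)\ne0$ for some $y$ and some
$v\in E'$. The vectors $(v,u)$ with this $v$ span $\RR^d$, so $M=cI$ for some
$c$. Integrating gives $\tilde\lambda_y=c\lambda_y+b_y$. If $c$ were negative,
$T(P)$ would be a strict maximiser of the $\tilde\lambda$-risk, so $c\ge0$.

Finally, let $\Ycal$ be arbitrary. Fix a finite $\Ycal_0\subseteq\Ycal$
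containing the labels of some sample with $T(P)\ne0$. For each finite
$\Ycal'\supseteq\Ycal_0$, the finite case gives a loss representing $T$ on
samples with labels in $\Ycal'$. By uniqueness these losses can be normalised
to vanish at $v=0$ and to agree on $\Ycal_0$, and they then agree wherever two
of them are defined. Every sample has finitely many labels, so the resulting
loss on $\Ycal$ represents $T$. The second part follows likewise, since the
constant $c$ is determined by $\Ycal_0$.
\end{proof}

\section{Composite Losses and Penalised Rules}
\label{sec:composite}

\subsection{The Link of a Learning Rule}

Let $\Ycal=\{-1,1\}$, let $\Dcal$ be the overlapping samples, and write
$\bar y:=(1+y)/2$. A loss $\ell(y,\hat\eta)$ for probability estimates
$\hat\eta\in(0,1)$ is \emph{strictly proper} if
$\eta\ell(1,\hat\eta)+(1-\eta)\ell(-1,\hat\eta)$ is uniquely minimised at
$\hat\eta=\eta$, for each $\eta\in(0,1)$.

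Any rule has a natural link, namely the score it gives to a feature vector at
which a fraction $\eta$ of the labels are positive:
\[
  \psi(\eta):=\inner{T(P_\eta)}{e_1},\qquad
  P_\eta:=\sum_{j=1}^d\big(\eta\,\delta_{(e_j,1)}+(1-\eta)\,\delta_{(e_j,-1)}\big).
\]

\begin{corollary}\label{cor:composite}
Let $d\ge2$. Suppose $T$ satisfies (P), (E) and (C), and $\psi$ is strictly
increasing. Then on the range of $\psi$ the loss of $T$ is
$\lambda(y,v)=\ell(y,\psi^{-1}(v))$ with $\ell$ strictly proper. Its partial
losses are differentiable there, and
$\lambda_y'(\psi(\eta))=(\eta-\bar y)\rho(\eta)$ for a positive function $\rho$
such that
\begin{equation}\label{eq:rw}
  \eta\rho(\eta)\text{ is non-decreasing}\quad\text{and}\quad
  (1-\eta)\rho(\eta)\text{ is non-increasing}.
\end{equation}
If reversing all labels changes the sign of $T$, then $\lambda$ can be taken to
be a margin loss $\phi(yv)$.
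\end{corollary}

\begin{proof}
Let $L(\eta,v):=\eta\lambda_1(v)+(1-\eta)\lambda_{-1}(v)$. Since
$\LL(\theta,P_\eta)=\sum_jL(\eta,\theta_j)$, the unique minimiser of
$L(\eta,\cdot)$ is $\psi(\eta)$. So
$\ell(y,\hat\eta):=\lambda_y(\psi(\hat\eta))$ is strictly proper.

Fix $\eta$ and let $D^\pm(c)$ be the one-sided derivatives of $L(c,\cdot)$ at
$\psi(\eta)$. They are affine in $c$. We have $D^+(c)<0$ for $c\in(\eta,1)$ and
$D^-(c)>0$ for $c\in(0,\eta)$. Hence $D^+(\eta)\le0\le D^-(\eta)$, and by
convexity both partial losses are differentiable at $\psi(\eta)$. Thus
$D^\pm(c)=(\eta-c)\rho(\eta)$ for some $\rho(\eta)>0$. Taking $c=\bar y$ gives
the formula for $\lambda_y'$, and convexity gives (\ref{eq:rw}).

Under the last hypothesis, the loss $\lambda_{-y}(-v)$ also represents $T$.
Normalise so that $\lambda_y(0)=0$. Uniqueness gives
$\lambda_{-y}(-v)=c\lambda_y(v)$ with $c\ge0$, and applying this twice gives
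$c=1$.
\end{proof}

If $\ell$ has weight function $w$ and everything is smooth, then
$\rho=w/\psi'$ and (\ref{eq:rw}) reads
\[
  -\frac1\eta\ \le\ \frac{w'(\eta)}{w(\eta)}-\frac{\psi''(\eta)}{\psi'(\eta)}
  \ \le\ \frac1{1-\eta}.
\]
This is the convexity condition of \citet[\S6]{RW10}. They obtained it as a test
to apply to a given loss and link. Here the loss, the link and the inequality
are all consequences of the behaviour of the rule.

\subsection{Penalised Rules}
\label{sec:penalised}

A \emph{penalised rule} assigns a vector $T(P,\Sigma)$ to every sample $P$,
possibly zero, and every positive definite matrix $\Sigma$. The label set is
again arbitrary. We read the axioms as statements about the pair. Pooling forms
$(aP+bQ,\,a\Sigma+b\Sigma')$, a change of features gives
$(AP,A\Sigma A^\top)$, and continuity is joint in the two arguments. Nothing
else is assumed about how the rule uses $\Sigma$.

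\begin{corollary}\label{cor:svm}
Let $d\ge2$. A penalised rule that is not identically zero satisfies (P), (E)
and (C) if and only if, for some convex loss,
\[
  T(P,\Sigma)=\argmin_{\theta\in\RR^d}\
  \LL(\theta,P)+\tfrac12\theta^\top\Sigma\theta .
\]
\end{corollary}

\begin{proof}
The objective is strongly convex, so it has a unique minimiser, and the axioms
follow as in Theorem~\ref{thm:main}.

For the converse, adjoin a new label $\star$. Take the domain of samples $P+R$
in which the $\star$-labelled part $R$ is spanning, and consider the rule
$P+R\mapsto T(P,R[xx^\top])$. It satisfies the axioms, so it is represented by
a convex loss $\lambda$, which we normalise to vanish at $0$. Taking $A=-I$ in
(E) gives $T(0,\Sigma)=0$. Since $T$ is not identically zero, some $\lambda_y$
with $y\ne\star$ is therefore nonzero.

For $s\ne0$, multiplying the features in $R$ by $s$ and the weights by $s^{-2}$
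leaves $R[xx^\top]$ unchanged. So replacing $\lambda_\star(v)$ by
$s^{-2}\lambda_\star(sv)$, and keeping the other partial losses, gives a loss
that represents the same rule. By uniqueness,
$\lambda_\star(sv)=s^2\lambda_\star(v)$, that is,
$\lambda_\star(v)=\lambda_\star(1)v^2$. Uniqueness of the minimiser when $P=0$
forces $\lambda_\star(1)>0$. Rescale $\lambda$ so that
$\lambda_\star(1)=\frac12$.
\end{proof}

Every convex loss is allowed here, including the hinge loss. The axioms thus
describe exactly the support vector machines with general convex losses.

\section{Surrogate Tuning}
\label{sec:tuning}

Following \citet{NN08}, \citet{RW10} proposed adapting the surrogate loss to
the data. By Theorem~\ref{thm:main}, a tuning scheme whose output $\theta$ obeys
the axioms is equivalent to using one fixed loss. The situation changes if the
link is part of the output. Methods that learn the link include those of
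\citet{KS09}, \citet{NM20} and \citet{WN20}, and \citet{AG15} give an objective
that is jointly convex in the weights and the link. We first show that joint
convexity is incompatible with calibration for binary labels, and then give a
replacement for it.

Let $\psi_1,\dots,\psi_m\colon(0,1)\to\RR$ be bijections with positive
continuous derivatives. For $\alpha$ in the probability simplex $\Delta$, put
$\psi_\alpha:=\sum_j\alpha_j\psi_j$.

\begin{theorem}\label{thm:noloss}
Let $\lambda_{\pm1}(v,\alpha)$ be convex on $\RR\times\Delta$. Suppose that for
each $\eta\in(0,1)$ the minimisers of $\eta\lambda_1+(1-\eta)\lambda_{-1}$ are
exactly the pairs $(v,\alpha)$ with $v=\psi_\alpha(\eta)$. Then the $\psi_j$
differ only by additive constants.
\end{theorem}

\begin{proof}
For each $\alpha$, the map
$(y,\eta)\mapsto\lambda_y(\psi_\alpha(\eta),\alpha)$ is a continuous strictly
proper loss, and its conditional Bayes risk does not depend on $\alpha$. A
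continuous proper loss is determined by its conditional Bayes risk
\citep{Savage71}, so these losses all equal one loss $\ell$. Its partial loss
$\ell_{-1}$ is strictly increasing. Put $\chi_j:=\psi_j\circ\ell_{-1}^{-1}$.

For $r$ in the range of $\ell_{-1}$, we have $\lambda_{-1}(v,\alpha)\le r$ if
and only if $v\le\sum_j\alpha_j\chi_j(r)$. So the last expression is jointly
concave in $(\alpha,r)$. Comparing two vertices of $\Delta$ with their midpoint
gives
\[
  \chi_i(r+h)+\chi_j(r-h)\le\chi_i(r)+\chi_j(r)
\]
for small $h$ of either sign. The concave functions $\chi_i$ and $\chi_j$
therefore have equal derivatives almost everywhere, and differ by a constant.
\end{proof}

Now suppose there is a continuous $f>0$ such that every $\rho_j:=f\psi_j'$
satisfies (\ref{eq:rw}). Then so does $\rho_\alpha:=f\psi_\alpha'$. For
example, take the probit link $\psi_1=\Phi^{-1}$, the logit link $\psi_2$, and
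$f=1/\psi_1'$. Then $\rho_1=1$, and (\ref{eq:rw}) for $\rho_2$ is the
log-concavity of $\Phi$ and $1-\Phi$.

A pair $s=(\theta,\alpha)$ predicts the probability
$\eta_s(x):=\psi_\alpha^{-1}(\inner{\theta}{x})$. We compare it with a rival
$t=(\tau,\beta)$ using a loss to which both contribute symmetrically: the
strictly proper loss with weight function $f\psi_\alpha'\psi_\beta'$. The risk
of $s$ minus the risk of $t$ under that loss is
\[
  G(s,t):=\sum_ip_i\int_{\eta_t(x_i)}^{\eta_s(x_i)}
  (c-\bar y_i)\,f(c)\,\psi_\alpha'(c)\,\psi_\beta'(c)\,dc .
\]
We call $s$ \emph{unbeaten} in a set if $G(s,t)\le0$ for all $t$ in that set.

\begin{theorem}\label{thm:game}
For every sample, $G$ is convex in $s$ and concave in $t$. Moreover:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item For every non-empty compact convex $\Theta\subset\RR^d$, the set
$\Theta\times\Delta$ contains an unbeaten pair. If the frequency of positive
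labels at each sample point $x$ is $\eta_t(x)$ for some
$t\in\Theta\times\Delta$, then every unbeaten $s$ has $\eta_s=\eta_t$ on the
sample.
\item Let $\Omega(s):=\frac12\theta^\top\Sigma\theta+\kappa|\alpha|^2$ with
$\Sigma$ positive definite and $\kappa>0$. The game
$G_\Omega(s,t):=G(s,t)+\Omega(s)-\Omega(t)$ has a unique unbeaten pair in
$\RR^d\times\Delta$. As a function of $(P,\Sigma,\kappa)$ it satisfies (P), (E)
and (C), with $\alpha$ and $\kappa$ unaffected by changes of features.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s$ and one example. Put $\eta:=\eta_s(x)$, $v:=\inner{\tau}{x}$ and
$g(c):=(c-\bar y)\rho_\alpha(c)$. By (\ref{eq:rw}), $g$ is non-decreasing. The
increasing function $\psi_\beta-v$ vanishes at $\eta_t(x)$, so integration by
parts gives
\[
  \int_{\eta_t(x)}^{\eta}g\,d\psi_\beta
  =g(\eta)\big(\psi_\beta(\eta)-v\big)
  -\int_0^\eta(\psi_\beta-v)_+\,dg-\int_\eta^1(v-\psi_\beta)_+\,dg .
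\]
For each $c$, $\psi_\beta(c)-v$ is linear in $t$. So the right side is concave
in $t$. Since $G(s,t)=-G(t,s)$, $G$ is also convex in $s$.

(1) The function $G$ is continuous, so the minimax theorem applies. By
antisymmetry the value is zero, which gives an unbeaten pair. If $\eta_t$ gives
the true frequencies, strict properness implies $G(s,t)\ge0$, with equality
only if $\eta_s=\eta_t$ on the sample.

(2) As in (1), $G_\Omega$ has an unbeaten pair $s=(\theta,\alpha)$ when $\theta$
is restricted to a ball about $0$. Comparing it with $t=(0,\alpha)$ and using
convexity in $\theta$ gives
\[
  \tfrac12\theta^\top\Sigma\theta\le
  -\sum_ip_i(\eta_0-\bar y_i)\rho_\alpha(\eta_0)\inner{\theta}{x_i},
  \qquad\eta_0:=\psi_\alpha^{-1}(0).
\]
This bounds $|\theta|$ independently of the ball, and locally uniformly in the
data. For a large ball, $s$ is therefore a local maximiser of the concave
function $G_\Omega(s,\cdot)$ on $\RR^d\times\Delta$, and so is unbeaten there.

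If $s$ and $s'$ are both unbeaten, antisymmetry gives
$G_\Omega(s,s')=0=G_\Omega(s,s)$. Both then maximise the strictly concave
function $G_\Omega(s,\cdot)$, so $s=s'$. Axiom (P) holds because $G_\Omega$ is
linear in $(P,\Sigma,\kappa)$, and (E) follows by substitution. For (C), the
unbeaten pairs of a convergent sequence of data are bounded, and each of their
limit points is unbeaten for the limiting data.
\end{proof}

Thus condition (\ref{eq:rw}), which makes each loss in the family convex on its
own, also makes tuning over the whole family a convex-concave problem. This
holds whether or not the model is well specified.

\section{Conclusions}
\label{sec:conclusion}

For linear predictors, pooling, equivariance and continuity are together
equivalent to minimising a convex loss with a unique minimiser. Choosing among
rules with these properties is therefore the same problem as choosing among
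convex losses. For rules that estimate binary probabilities, the relevant
losses are the convex proper composite ones.

The theorem also bears on whether the known weaknesses of convex surrogates
\citep{LS10,BLSS12} belong to the loss or to the algorithm. Under the axioms
there is no difference, because the algorithm determines the loss. A method
that behaves differently from every convex risk minimiser must be
discontinuous, depend on a choice of coordinates, or sometimes change its answer
on seeing data that agree with it.

Several questions remain open. With vector-valued scores, strongly monotone
estimating equations satisfy the axioms and need not be gradients, so a
multiclass version will need a different formulation. We have not treated
set-valued rules, such as unpenalised hinge loss minimisation. Nor have we
characterised the rules that return a link together with a predictor, of which
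Theorem~\ref{thm:game} provides one family.

\appendix
\section{Examples Showing That the Hypotheses Are Needed}
\label{sec:examples}

Let $\Ycal=\{-1,1\}$. Each of the first three rules below satisfies two of the
axioms and violates the third. By Theorem~\ref{thm:main}, none is the unique
minimiser of the risk of a convex loss.

\paragraph{Without equivariance.} Ridge regression,
$T(P)=(P[xx^\top]+P[1]I)^{-1}P[yx]$, satisfies (P) and (C) but not (E).

\paragraph{Without pooling.} On spanning samples, multiply the least squares
solution by $1+\pi$, where $\pi$ is the proportion of positive labels. This
satisfies (E) and (C). Take two samples of mass one with $P[xx^\top]=I$. Let the
first have $\pi=0$ and $P[yx]=\mu$, and the second $\pi=1$ and $P[yx]=\mu/2$,
for a small $\mu\ne0$. Each gives $\mu$, but their average gives $9\mu/8$.

\paragraph{Without continuity.} On overlapping samples, minimise the hinge risk
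and break ties by the squared risk. This satisfies (P) and (E). Its value on
$P_\eta$ jumps at $\eta=\frac12$.

\paragraph{In dimension one.} On spanning samples the rule
$T(P)=P[x^3y]/P[x^4]$ satisfies all three axioms. Suppose a convex loss
represented it. For samples supported at points of differentiability,
$P[x^3(x-y)]=0$ would be equivalent to $P[x\lambda_y'(x)]=0$, since both say
that $T(P)=1$. The function $x^3(x-y)$ takes both signs, so two-point samples
force $\lambda_y'(v)=cv^2(v-y)$ almost everywhere, with $c\ne0$. This function
is not monotone, a contradiction.

\end{document}
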